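# The Survival Probability of Ordinal Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal rewards are meant to spare the designer of an agent from fixing how many cures outweigh one death. Ordinal Monte Carlo Tree Search (O-MCTS) handles such rewards by ranking the actions at each node by their Borda score. We ask how many deaths this rule accepts over $H$ decisions once the search has converged. We determine the worst case asymptotically, including the constant, for every fixed number of actions and outcomes.

With two actions and the scale *dead* < *unchanged* < *healthy*, O-MCTS is guaranteed a fraction $(1+o(1))\sqrt{2\pi/H}$ of the best possible survival probability, and no more. The full trade-off follows a Gaussian curve. With more actions or more outcomes, the fraction drops to $(1+o(1))/(\lambda H)$ for an explicit $\lambda$. Already in the smallest of these cases, uniformly random play can heal nearly every patient while O-MCTS loses nearly every patient.

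## 1 Introduction

In many planning problems the outcomes can be ranked but not measured. Joppen and Fürnkranz [1] illustrate this with a treatment that leaves a patient *dead*, *unchanged* or *healthy*. Any numerical reward for these outcomes fixes an exchange rate between cures and deaths. Their algorithm O-MCTS needs no such numbers, because it prefers the action most likely to beat a random competitor.

They also point out what this costs in a single decision. A treatment that heals 51% of the patients and kills the rest is preferred to doing nothing, so about half of the patients who could have survived may be lost. But O-MCTS is built for sequences of decisions, and the games in [1] last up to 2000 turns. Can another half be lost at every turn? Or does the loss stop at one half, given that the comparison is transitive on three outcomes?

**Survival ratio.** Neither happens. Consider problems with $m$ outcomes, at most $K$ actions per state and at most $H$ decisions. Let $\rho_H$ be the worst-case ratio between the survival probability of the limit policy of O-MCTS and that of the safest policy. We obtain the following values.

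| Outcomes | Actions | $\rho_H$ |
|---|---|---|
| $m=2$ | any | $1$ |
| $m=3$ | $K=2$ | $\sim\sqrt{2\pi/H}$ |
| $m=3$ | $K\ge3$ | $\sim\frac{2K}{(K-2)H}$ |
| $m\ge4$ | $K=2$ | $\sim\frac{m-1}{(m-3)H}$ |
| $m\ge4$ | $K\ge3$ | $\sim\frac1{\lambda H}$, with $\lambda$ from (7) |
| unrestricted | $K=2$ | exactly $\frac1{H+1}$ |
| unrestricted | unrestricted | exactly $\frac1{2H+1}$ |

The treatment example is the only case with a square-root law. There, if some policy saves a fraction $p\in(0,1)$ of the patients, O-MCTS saves in the worst case
$$
\frac{2\,\Phi^{-1}\!\big(\tfrac{1+p}2\big)+o(1)}{\sqrt H},
$$
where $\Phi$ is the standard normal distribution function. For instance, we give a problem with $H=2000$ in which about 95% can survive, while fewer than 8.5% survive under O-MCTS.

Section 2 recalls O-MCTS, identifies its limit and reviews earlier work. Section 3 proves the guarantees, and Section 4 constructs the trees that attain them.

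## 2 Ordinal Monte Carlo Tree Search

### 2.1 Ordinal Decision Trees

The outcomes are $0<1<\dots<m-1$, and we call $0$ *dead*. A *law* $q=(q_0,\dots,q_{m-1})$ is a distribution on the outcomes, and $\delta_i$ is the point mass at $i$. The *survival probability* of $q$ is $y(q)=1-q_0$.

Problems are built recursively from three objects:

- A *leaf* carries an outcome.
- A *decision node* has between $2$ and $K$ actions, each leading to a tree.
- A *tree* is a finitely supported distribution over leaves and decision nodes.

All trees are finite. The *horizon* is the largest number of decision nodes on a path, so a tree of horizon $0$ is just a law. Every finite Markov decision process with finite horizon and terminal ordinal rewards unfolds into a tree. We write $y^*(T)$ for the largest survival probability of any policy in $T$, and likewise $y^*(v)$ for a node $v$.

### 2.2 The Borda Score

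For independent $X\sim q$ and $\tilde X\sim\tilde q$, put $\varphi(q,\tilde q)=\mathbb E\,\mathrm{sgn}(X-\tilde X)$. This form is bilinear and skew-symmetric. If $k$ actions have laws $q^a$, the Borda score of [1] is
$$
B(a)=\frac12+\frac1{2(k-1)}\sum_b\varphi(q^a,q^b). \tag{1}
$$
We often write $q=(1-y)\delta_0+y\nu$, where $\nu$ is the law conditioned on survival (an arbitrary law on $\{1,\dots,m-1\}$ if $y=0$). Then
$$
\varphi(q,\tilde q)=y-\tilde y+y\tilde y\,\varphi(\nu,\tilde\nu). \tag{2}
$$

A *Borda policy* $\sigma$ is obtained by backward induction. At a node $v$, let $q(v,a)$ be the law of the outcome after playing $a$ and then following $\sigma$. The action $\sigma(v)$ maximizes (1) for these laws. We write $q(v)=q(v,\sigma(v))$, and $q(T)$ for the law of $\sigma$ in $T$. A tree is *strict* if every maximizer is unique.

For given $K$ and $m$, we study
$$
s_H(p)=\inf\{y(q(T)):y^*(T)\ge p\},\qquad
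\rho_H=\inf_{y^*(T)>0}\frac{y(q(T))}{y^*(T)},
$$
where the infima range over trees of horizon at most $H$ and their Borda policies. Our worst-case trees are all strict, so no result depends on tie-breaking. For $m=2$, (2) shows that a Borda policy maximizes survival, and $\rho_H=1$.

### 2.3 The Limit of the Search

O-MCTS modifies UCT [2]. In a node $v$ it tries every action once and afterwards maximizes
$$
\hat B_v(a)+2C\sqrt{\frac{2\ln n_v}{n_v(a)}}. \tag{3}
$$
Here $C>0$, $n_v$ and $n_v(a)$ are visit counts, and $\hat B_v$ is (1) evaluated at the empirical laws of the backpropagated outcomes. We consider the version with one search node per node of the problem. An iteration that reaches a new node adds it to the search tree and finishes with a random rollout to a leaf.

**Proposition 1.** *On a strict tree, almost surely, $n_v(\sigma(v))/n_v\to1$ at every decision node $v$.*

*Proof.* Suppose that $v$ is visited infinitely often and that some action is chosen only finitely often. The value (3) of this action tends to infinity. However, infinitely often the chosen action $b$ has $n_v(b)\ge n_v/K-1$, as one sees from the latest choice of the most visited action. At those times the value of $b$ is bounded, a contradiction.

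So each action of $v$ is chosen infinitely often, and its successors appear with their true frequencies by the strong law of large numbers. Descending from the top, every node joins the search tree and is visited infinitely often. Only finitely many iterations use a rollout.

Now argue upwards. Suppose that the empirical law at every successor $v'$ of $v$ converges to $q(v')$. Then the empirical law of each action $a$ converges to $q(v,a)$, and $\hat B_v$ converges to the true score. An action $a\ne\sigma(v)$ can eventually be chosen only while its bonus exceeds half its score gap. Hence $n_v(a)=O(\ln n_v)$, and the empirical law at $v$ converges to $q(v)$. ∎

An agent that searches and then plays the most visited action therefore follows $\sigma$ with probability tending to one as its budget grows.

### 2.4 Earlier Work

**Ordinal bandits.** The theory in [1] concerns a single decision, and O-MCTS is evaluated there by experiment. Xu, Honda and Sugiyama [3] give regret bounds for learning the Borda winner of a single decision from ordinal feedback. Our question is about the policy that is learned, and we use none of these regret bounds.

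**Planning without expected utility.** The form $\varphi$ is a skew-symmetric bilinear utility [4], and the index of Section 3.2 is a weighted utility in the sense of Chew [5]. Criteria other than expected utility are known to conflict with backward induction [6], which may then return a stochastically dominated policy [7]. The closest work is by Gilbert et al. [8] and Gilbert and Spanjaard [9]. They note that the optimality principle fails for skew-symmetric bilinear utilities and study how to compute optimal plans by other means.

We know of no earlier guarantee on the survival probability of Borda backward induction, nor of a worst-case rate for it. Worst-case ratios have been studied for a different kind of time inconsistency, present bias [10].

**Paradoxes of comparison.** The chains in Section 4.3 are relatives of the cycles of nontransitive random variables studied by Usiskin [11]. The trees in Section 4.1 iterate Simpson's paradox [12]. Dai and Wang [13] show that this paradox can be nested to any depth, whereas we need the size of the accumulated effect. Bounding a worst case by a function that dominates every one-step gamble is the method of Dubins and Savage [14].

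## 3 Survival Guarantees

In this section we state the three main theorems and prove their lower bounds.

### 3.1 A Bound for All Scales

**Lemma 1.** *Let $y'$ be the survival probability of the chosen action at a node, and $y$ that of any other action. Then $y'\ge y/(1+2y)$. If there are only two actions, then $y'\ge y/(1+y)$.*

*Proof.* With two actions, (2) gives $0\le y'-y+yy'$.

In general, assume $y>0$. Let $\bar q$ be the average of all the action laws, so that $\bar y>0$. Put
$$
S_a=\varphi(q^a,\bar q)+\bar y=y_a\big(1+\bar y\,\varphi(\nu_a,\bar\nu)\big).
$$
The chosen action attains $S=\max_aS_a$. Since $\varphi(\bar q,\bar q)=0$, the average of the $S_a$ is $\bar y$. Thus $S\ge\bar y$, and in particular $y'>0$. From $S/y'\le1+\bar y$ and $S/y\ge1-\bar y$ we get $1/y'-1/y\le2\bar y/S\le2$. ∎

**Theorem 1.** *For all $K$, $m$ and $H$, $\rho_H\ge1/(2H+1)$, and this is the infimum over $K$ and $m$. For $K=2$, $\rho_H\ge1/(H+1)$, with equality when $m\ge H+2$.*

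*Proof of the lower bounds.* Let $\tau=2$, or $\tau=1$ if $K=2$. We show $y(q(T))\ge y^*(T)/(\tau h+1)$ for trees of horizon at most $h$. This is clear for $h=0$. At a node $v$ whose actions lead to such trees, apply Lemma 1 to an action attaining $y^*(v)$:
$$
y(q(v))\ge\frac{y^*(v)}{\tau h+1+\tau y^*(v)}\ge\frac{y^*(v)}{\tau(h+1)+1}.
$$
The resulting linear inequality also holds at leaves and is preserved by averaging. ∎

### 3.2 An Index for Laws

The finer bounds track a corrected survival probability. Given constants $c_1,\dots,c_{m-1}\in[0,L]$, define the *weight* and the *index* of a law by
$$
D(q)=1+\sum_{i\ge1}c_iq_i,\qquad\theta(q)=\frac{y(q)}{D(q)}.
$$
With $c(\nu)=\sum_ic_i\nu_i$, we have
$$
\frac y{1+L}\le\theta\le y,\qquad 1-L\theta\le\frac1D\le1,\qquad
\frac1\theta=\frac1y+c(\nu)\ \text{ if }y>0. \tag{4}
$$

The index is not linear, so mixing laws can push it below its average. The next two lemmas bound this effect. In both, $Q$ is a random law with finitely many values.

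**Lemma 2.** *Let $\theta=\theta(\mathbb EQ)$ satisfy $L\theta<1$, and put $\Delta=\theta(Q)-\theta$. Then $\mathbb E\Delta\le\beta\,\mathbb E|\Delta|$, where $\beta=L\theta/(2-L\theta)$.*

*Proof.* Since $y$ and $D$ are affine, $\mathbb E[D(Q)\Delta]=0$. By (4), $D(Q)\ge1$ always, and $D(Q)\le1/(1-L\theta)$ when $\Delta<0$. Hence $(1-L\theta)\,\mathbb E\Delta^+\le\mathbb E\Delta^-$. Now substitute $\Delta^\pm=(|\Delta|\pm\Delta)/2$. ∎

Let $F$ be nondecreasing and differentiable, let $A>0$, and put $\xi=A\theta$. Lemma 2 gives
$$
\mathbb EF(A\theta(Q))\le F(\xi)+\sup_{u\ge-\xi}g(u),\qquad
g(u)=F(\xi+u)-F(\xi)-F'(\xi)u+\beta F'(\xi)|u|. \tag{5}
$$

**Lemma 3.** *Let $F\in C^2[0,\infty)$ have $F'>0$ and $F''<0$ everywhere, and let $M,\gamma>0$. For all sufficiently large $A$, every $Q$ with $\xi=A\theta(\mathbb EQ)\le M$ satisfies*
$$
\mathbb EF(A\theta(Q))\le F(\xi)+(1+\gamma)\frac{L^2\xi^2F'(\xi)^2}{8A^2|F''(\xi)|}.
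$$

*Proof.* Put $\kappa=|F''(\xi)|/\sqrt{1+\gamma}$. By compactness there is a $\delta>0$, independent of $\xi\in[0,M]$, such that $-F''(\xi+u)\ge\kappa$ whenever $|u|\le\delta$ and $u\ge-\xi$. For such $u$,
$$
g(u)\le\beta F'(\xi)|u|-\frac{\kappa u^2}2\le\frac{\beta^2F'(\xi)^2}{2\kappa}.
$$
For $|u|\ge\delta$ we have $|F'(\xi+u)-F'(\xi)|\ge\kappa\delta$. Since $\beta=L\xi/(2A-L\xi)$, this exceeds $\beta F'(\xi)$ for large $A$, uniformly in $\xi$. So $g$ decreases as $|u|$ grows beyond $\delta$, and the bound holds for all $u$. Finally, $\beta^2\le\sqrt{1+\gamma}\,L^2\xi^2/(4A^2)$ for large $A$. ∎

The following induction serves for all remaining guarantees.

**Lemma 4.** *Let $F$ be concave and nondecreasing on $[0,\infty)$, with $F(0)=0$ and $F(M)=1$. Let $(1+L)M\le A_0\le A_0'\le A_1\le A_1'\le\cdots$. Suppose that the following hold for every $h$.*

- **(D)** *If the chosen law $q'$ at a node has $A_h'\theta(q')<M$, then every action law $q$ at that node has $A_h\theta(q)\le A_h'\theta(q')$.*
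- **(C)** *If $A_h'\theta(\mathbb EQ)<M$, then $\mathbb EF(A_h'\theta(Q))\le F(A_{h+1}\theta(\mathbb EQ))$.*

*Then $y^*(T)\le F(A_H\,y(q(T)))$ for every tree of horizon at most $H$.*

*Proof.* We prove the stronger bound $y^*(T)\le F(A_H\theta(q(T)))$. For $H=0$ it follows from (4) and $F(\xi)\ge\min(1,\xi/M)$.

Let $T$ have horizon at most $h+1$, and let $v$ be a node in its support. We claim that $y^*(v)\le F(A_h'\theta(q(v)))$. For a leaf this follows from the case $H=0$. For a decision node it is trivial if the argument of $F$ is at least $M$. Otherwise it follows from (D) and the induction hypothesis, applied to an action attaining $y^*(v)$.

If $A_h'\theta(q(T))\ge M$, the bound for $T$ is trivial. Otherwise, average the claim over $v$ and use (C). ∎

### 3.3 Three Outcomes and Two Actions

Here the outcomes $0,1,2$ are *dead*, *unchanged* and *healthy*. Take $c_1=1$, $c_2=0$ and $L=1$, so that $\theta(q)=y(q)/(1+q_1)$. Then (2) becomes
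$$
\varphi(q,\tilde q)=y(1+\tilde q_1)-\tilde y(1+q_1)=D(q)D(\tilde q)\big(\theta(q)-\theta(\tilde q)\big). \tag{6}
$$
Of two actions, the Borda rule therefore chooses one with the larger index. In particular, (D) holds with $A_h'=A_h$.

**Theorem 2.** *Let $K=2$ and $m=3$.*

*(a) For every $H$, $\rho_H\ge(16+H/2)^{-1/2}$.*

*(b) As $H\to\infty$,*
$$
\sqrt H\,\rho_H\to\sqrt{2\pi},\qquad
\sqrt H\,s_H(p)\to2\,\Phi^{-1}\!\Big(\frac{1+p}2\Big)\quad\text{for each }p\in(0,1).
$$

*(c) For every $H\ge1$, $s_H(1)=1/2$.*

*Proof of (a).* Take $F(\xi)=1-((1-\xi)^+)^2$, $M=1$ and $A_h=A_h'=\sqrt{4+h/8}$. To check (C), write $A=A_h$ and suppose $\xi=A\theta<1$.

In (5), $g(u)=2\beta(1-\xi)|u|-u^2$ for $u\le1-\xi$, and $g$ decreases for larger $u$. Therefore
$$
\mathbb EF(A\theta(Q))\le1-(1-\xi)^2(1-\beta^2).
$$
Since $\theta<1/2$, we have $\beta\le2\theta/3\le1/3$, and so $\sqrt{1-\beta^2}\ge1-\frac9{17}\beta^2\ge1-\frac4{17}\theta^2$. Using $\xi(1-\xi)\le1/4$, we get
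$$
(1-\xi)\sqrt{1-\beta^2}\ge1-\Big(A+\frac1{17A}\Big)\theta\ge1-A_{h+1}\theta,
$$
because $(A+\frac1{17A})^2\le A^2+\frac18$ for $A\ge2$. This proves (C). Lemma 4 and $F(\xi)\le2\xi$ give (a). ∎

*Proof of the lower bounds in (b).* Fix $\eta>0$ and let
$$
F(\xi)=(1+\eta)\,\frac{\int_0^\xi e^{-u^2/2-\eta u}\,du}{\int_0^\infty e^{-u^2/2-\eta u}\,du}.
$$
Define $M$ by $F(M)=1$, and put $A_h=A_h'=\sqrt{A_0^2+(1+\eta)h/4}$.

We have $F''(\xi)=-(\xi+\eta)F'(\xi)$. For large $A_0$ and $\xi=A_h\theta(\mathbb EQ)\le M$, Lemma 3 with $\gamma=\eta/2$ gives
$$
\mathbb EF(A_h\theta(Q))-F(\xi)\le\Big(1+\frac\eta2\Big)\frac{\xi F'(\xi)}{8A_h^2}.
$$
On the other hand, with $t=A_{h+1}/A_h$, concavity gives
$$
F(t\xi)-F(\xi)\ge(t-1)\,\xi F'(t\xi)=(1+\eta+o(1))\frac{\xi F'(\xi)}{8A_h^2}.
$$
The error term tends to zero as $A_0\to\infty$, uniformly in $h$ and $\xi\le M$. So (C) holds once $A_0$ is large enough, and we fix such an $A_0$.

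Lemma 4 now gives $y^*\le F(A_Hy)\le F'(0)A_Hy$ for $y=y(q(T))$. Hence
$$
\liminf_H\sqrt H\,s_H(p)\ge\frac{2F^{-1}(p)}{\sqrt{1+\eta}},\qquad
\liminf_H\sqrt H\,\rho_H\ge\frac2{\sqrt{1+\eta}\,F'(0)}.
$$
As $\eta\to0$, $F$ tends to $2\Phi-1$ and $F'(0)$ tends to $\sqrt{2/\pi}$. ∎

*Proof of (c).* If $y^*(T)=1$, then every node in the support of $T$ has $y^*=1$. Such a leaf has index at least $1/2$, and such a decision node has an action with $y^*=1$. The set $\{q:\theta(q)\ge1/2\}$ is convex, so (6) and induction give $y(q(T))\ge\theta(q(T))\ge1/2$. A single choice between $\delta_1$ and $(\frac12-\varepsilon)\delta_0+(\frac12+\varepsilon)\delta_2$ shows that this is sharp. ∎

Thus the loss stops at one half if a perfectly safe policy exists. Any fixed positive risk, however small, removes this protection.

### 3.4 More Actions or More Outcomes

For $K\ge2$ and $m\ge3$, define
$$
\lambda=\max\left\{\frac{n_1+(2-2/K)\,n_2-2/K}{n_1+n_2+1}\ :\ n_1,n_2\in\mathbb Z_{\ge0},\ n_1+2n_2\le m-2\right\}. \tag{7}
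$$
For $K=2$ this is $(m-3)/(m-1)$, and for $m=3$ it is $1/2-1/K$. It is nondecreasing in $m$, so it is positive unless $(K,m)=(2,3)$.

**Theorem 3.** *Let $K\ge2$, $m\ge3$ and $(K,m)\ne(2,3)$. Then $H\rho_H\to1/\lambda$, and $Hs_H(p)\to p/\lambda$ for each $p\in(0,1]$.*

To choose the index, consider the complete directed graph, with loops, on $\{1,\dots,m-1\}$. Give it the edge weights
$$
w_k(i,j)=\frac2k\,\mathrm{sgn}(j-i)+\Big(1-\frac2k\Big)\min\{2,(j-i)^+\}.
$$
A descent has weight $-2/k$, a loop $0$, an ascent by one level $1$, and a longer ascent $2-2/k$. In particular, $w_k\le w_K$ for $2\le k\le K$.

A simple cycle that is not a loop splits into blocks, each consisting of zero or more ascents followed by one descent. A block with $n_1$ short and $n_2$ long ascents has $n_1+2n_2\le m-2$. So every cycle has mean $w_K$-weight at most $\lambda$.

Let $c_i$ be the largest total of $w_K-\lambda$ along a walk starting at $i$, including the empty walk. These standard potentials are finite and nonnegative, and they satisfy
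$$
w_K(i,j)\le\lambda+c_i-c_j. \tag{8}
$$
We use them in the index, with $L=\max_ic_i$.

**Lemma 5.** *For every $\eta>0$ there is a $\theta_0>0$ with the following property. If the chosen law $q'$ at a node has $\theta(q')\le\theta_0$, and another action has law $q$ with $y(q)>0$, then*
$$
\frac1{\theta(q')}\le\frac1{\theta(q)}+\lambda+\eta.
$$

*Proof.* By Lemma 1 and (4), $0<y'\le(1+L)\theta_0$, so we may assume that $y'$ is small. All implied constants below depend only on $K$ and $m$.

If $1/y\ge1/y'+L$, the claim follows from (4). Otherwise Lemma 1 gives $-2\le1/y-1/y'\le L$, and so $y'/y=1+O(y')$. Lemma 1 also gives $y_b/y'\le1+O(y')$ for every action $b$.

Let the node have $k$ actions. Insert (2) into $\sum_b\varphi(q',q^b)\ge\sum_b\varphi(q,q^b)$ and divide by $kyy'$. This yields
$$
\frac1{y'}-\frac1y\le\frac1k\sum_b\frac{y_b}{y'}\big[\varphi(\nu',\nu_b)-\varphi(\nu,\nu_b)\big]+O(y').
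$$
Let $I\sim\nu$ and $J\sim\nu'$ be independent. The two actions being compared each contribute $\mathbb E\,\mathrm{sgn}(J-I)+O(y')$ to the sum. Every other action contributes at most $\mathbb E\min\{2,(J-I)^+\}+O(y')$, because
$$
\mathrm{sgn}(j-l)-\mathrm{sgn}(i-l)\le\min\{2,(j-i)^+\}\quad\text{for all }l.
$$
By (8),
$$
\frac1{y'}-\frac1y\le\mathbb E\,w_k(I,J)+O(y')\le\lambda+c(\nu)-c(\nu')+O(y').
$$
The last identity in (4) finishes the proof. ∎

*Proof of the lower bounds in Theorem 3.* Fix $\eta\in(0,1)$. Take $M=1$ and
$$
F(\xi)=\frac{(1+\eta)\xi}{1+\eta\xi},\qquad A_h'=A_h+\lambda+\eta,\qquad A_{h+1}=A_h'+\eta,
$$
with $A_0\ge\max(1+L,1/\theta_0)$.

For (D), let $A_h'\theta(q')<1$. We may assume that $q$ belongs to another action and that $y(q)>0$. Lemma 5 gives
$$
\frac1{\theta(q)}\ge\frac1{\theta(q')}-(\lambda+\eta)\ge\frac1{\theta(q')}\Big(1-\frac{\lambda+\eta}{A_h'}\Big)=\frac{A_h}{A_h'\theta(q')}.
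$$

For (C), write $A=A_h'$ and $\xi=A\theta(\mathbb EQ)<1$. Lemma 3 bounds $\mathbb EF(A\theta(Q))-F(\xi)$ by $O_\eta(\xi^2/A^2)$, while
$$
F\big((1+\eta/A)\xi\big)-F(\xi)\ge F'(2)\,\eta\,\xi/A.
$$
So (C) holds for large $A_0$.

Lemma 4 gives $y^*(T)\le(1+\eta)\big(A_0+(\lambda+2\eta)H\big)\,y(q(T))$. Let $H\to\infty$ and then $\eta\to0$. ∎

## 4 Worst-Case Trees

We now complete Theorems 1 to 3 and compare O-MCTS with random play. In Sections 4.1 and 4.2, $K=2$, $m=3$, and $\theta$ is the index of Section 3.3.

### 4.1 A Coin-Tossing Treatment

In an *offer tree*, each decision node $v$ has two actions. The action *stop* draws the outcome from a law $o_v$, the *offer*. The action *continue* leads to a further offer tree. Let $\tilde o_v$ be the law obtained by continuing at $v$ and stopping at the next decision node, if there is one. Call the tree *tempting* if
$$
\theta(\tilde o_v)\le\theta(o_v)<1\quad\text{for all }v.
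$$

**Lemma 6.** *After an arbitrarily small change of its offers, a tempting tree is strict and its Borda policy always stops.*

*Proof.* Replace $o_v$ by $(1-\varepsilon_v)o_v+\varepsilon_v\delta_2$, which strictly raises its index. Choose the $\varepsilon_v>0$ from the top down, small enough to preserve the strict inequality already obtained at the parent. Then apply (6) from the bottom up. ∎

This change does not affect the policy that always continues. We use two families of laws:

- $\mathrm{risky}(t)=(1-t,0,t)$ has weight $1$ and index $t$.
- $\mathrm{modest}(t)=(1-t,t,0)$ has weight $1+t$ and index $t/(1+t)$.

We first build a final stage, which lets the competing policy heal its patients rather than merely keep them alive.

**Lemma 7.** *For every $\varepsilon\in(0,1/2)$ there is a tempting tree $G_\varepsilon$ that starts at a single node, whose offer has index $1/2$, and in which always continuing ends healthy with probability at least $1-2\varepsilon$.*

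*Proof.* For a large integer $n$, put $t_i=\frac12+(\frac12-\varepsilon)i/n$ for $|i|\le n$. Start at $i=0$. Continuing raises $i$ by one with probability $(1+\varepsilon)/(2+\varepsilon)$, and lowers it by one otherwise.

At the start and after a step up, the offer is $\mathrm{risky}(t_i)$. After a step down, it is the law with $q_1=\varepsilon$ and $y=(1+\varepsilon)t_i$. This law exists because $t_i\in[\varepsilon,1-\varepsilon]$, and it has index $t_i$. When $|i|=n$, or after $n^2$ steps, the outcome is drawn from the offer without a decision.

At a decision node $v$ with position $i$,
$$
y(\tilde o_v)=\frac{1+\varepsilon}{2+\varepsilon}\,(t_{i+1}+t_{i-1}),\qquad
D(\tilde o_v)=2\,\frac{1+\varepsilon}{2+\varepsilon}.
$$
So $\theta(\tilde o_v)=t_i$, and the tree is tempting. The walk has a fixed positive drift, so it ends at $i=n$ with probability tending to one as $n\to\infty$. There the outcome is healthy with probability $1-\varepsilon$. ∎

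**Proposition 2.** *Let $x>0$ and $p<2\Phi(x)-1$. For all large $H$ there is a strict offer tree of horizon at most $H$ with the following properties. Always continuing ends healthy with probability at least $p$. The Borda policy always stops, and it survives with probability $(2x+o(1))/\sqrt H$.*

*Proof.* Label nodes by pairs $(j,k)$, starting from $(j_0,k_0)$ with $0<j_0<k_0$.

- If $0<j<k$, continuing tosses a fair coin. Heads leads to $(j+1,k-1)$, and tails leads to $(j-1,k)$.
- If $j=0$, the node is a dead leaf.
- If $j\ge k$, continuing leads to $G_\varepsilon$.

At the start and after heads, the offer at $(j,k)$ is $\mathrm{risky}(j/(j+k))$. After tails we have $j<k$, and the offer is $\mathrm{modest}(j/k)$. A dead leaf agrees with $\mathrm{modest}(0)$. Both offers have index $j/(j+k)$, which is below $1$ because $k\ge1$ throughout.

At a node with $0<j<k$,
$$
2y(\tilde o_v)=\frac{j+1}{j+k}+\frac{j-1}k=\frac{j\,(j+2k-1)}{k\,(j+k)},\qquad
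2D(\tilde o_v)=2+\frac{j-1}k=\frac{j+2k-1}k.
$$
Hence $\theta(\tilde o_v)=j/(j+k)$ exactly. At a node with $j\ge k$, $\theta(\tilde o_v)=1/2\le j/(j+k)$. So the tree is tempting. By Lemma 6 we can make it strict, with a Borda policy whose survival probability is arbitrarily close to $j_0/(j_0+k_0)$.

Put $N=j_0+2k_0$. Each toss lowers $j+2k$ by one, so a path has at most $N$ decision nodes before $G_\varepsilon$. If we always continue, $j$ performs a simple random walk, and we reach $G_\varepsilon$ unless this walk hits $0$ within $N$ steps. Let $S_N$ be a sum of $N$ independent fair signs. By the reflection principle, the outcome is healthy with probability at least
$$
(1-2\varepsilon)\Pr(-j_0<S_N\le j_0). \tag{9}
$$

Choose $\varepsilon$ with $(1-2\varepsilon)(2\Phi(x)-1)>p$, and let $H_0$ be the horizon of $G_\varepsilon$. Take
$$
j_0=\lceil x\sqrt H\,\rceil,\qquad k_0=\lfloor(H-H_0-j_0)/2\rfloor.
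$$
Then $j_0/(j_0+k_0)\sim2x/\sqrt H$. By the central limit theorem, (9) exceeds $p$ for large $H$. ∎

*Completion of Theorem 2.* Letting $x$ decrease to $\Phi^{-1}((1+p)/2)$ gives the upper bound on $s_H(p)$. Proposition 2 also gives $\limsup\sqrt H\rho_H\le2x/(2\Phi(x)-1)$ for every $x>0$. This tends to $\sqrt{2\pi}$ as $x\to0$. ∎

If only survival matters, $G_\varepsilon$ can be replaced by an *unchanged* leaf, which also has index $1/2$. The example in the introduction is $(j_0,k_0)=(88,956)$. It has $N=2000$, $88/1044<0.085$ and $\Pr(-88<S_{2000}\le88)\approx0.95$.

### 4.2 Comparison with Random Play

One might hope that the search at least improves on its own rollout policy. It need not.

**Theorem 4.** *Let $K=2$, $m=3$ and $p\in(0,1)$. For all large $H$ there is a strict tree of horizon at most $H$ in which uniformly random play ends healthy with probability at least $p$, while the Borda policy survives with probability at most*
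$$
\frac{2\sqrt2\;\Phi^{-1}\!\big(\frac{1+p}2\big)+o(1)}{\sqrt H}.
$$

*Proof.* Fix $x$ and $p'$ with $p<p'<2\Phi(x)-1$. Take the tree of Proposition 2 for $x$, $p'$ and the horizon $H'=\lfloor H/2-H^{2/3}\rfloor$.

Replace each decision node $v$ by copies $(v,h)$ for $0\le h\le H$, and start with $h=H$. At $(v,0)$ the outcome is drawn from $o_v$. For $h\ge1$, the action *wait* leads to $(v,h-1)$. The action *continue* draws a successor $v'$ as before and leads to $(v',h-1)$, or to $v'$ itself if it is a leaf.

By induction on $h$, these two actions have the laws $o_v$ and $\tilde o_v$, and waiting wins strictly. So the Borda policy survives with probability $(2x+o(1))/\sqrt{H'}$.

Generate random play from $H$ fair coins. With probability $1-o(1)$, at least $H'$ of them say *continue*. On that event, which is independent of the successor draws, the outcome has the same law as under always continuing in the original tree. Hence random play heals with probability at least $p'-o(1)$. Finally, let $x$ decrease to $\Phi^{-1}((1+p)/2)$ sufficiently slowly with $H$. ∎

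By Theorem 2, the constant in Theorem 4 cannot be improved by more than a factor $\sqrt2$.

### 4.3 Chains

For $r\ge1$ and $i\ge1$, let $[r,i]=(1-1/r)\delta_0+(1/r)\delta_i$. By (2),
$$
\varphi([r',j],[r,i])=\frac{r-r'+\mathrm{sgn}(j-i)}{rr'}.
$$
For $i\ne j$, define
$$
W_r(i,j)=\begin{cases}-2/K&\text{if }j<i,\\[2pt]1&\text{if }j=i+1,\\[2pt]2-\dfrac{2(r+1)}{Kr+2}&\text{if }j\ge i+2.\end{cases}
$$
Every ascent has $W_r\ge1$, and $W_r\to w_K$ as $r\to\infty$.

**Lemma 8.** *Let $q=[r,i]$ and $q'=[r',j]$, with $i\ne j$ and $r'-r<W_r(i,j)$. One can add at most $K-2$ laws to $q$ and $q'$ so that $q'$ is the unique Borda winner.*

*Proof.* Let $S(\cdot)$ be the sum of $\varphi$ against all the actions. These sums add up to zero. It therefore suffices that $S(q')>S(q)$ and that each added law has $S<0$. Put $d=r'-r$.

If $j=i+1$, add nothing. Then $\varphi(q',q)=(1-d)/(rr')>0$.

If $j<i$, add $K-2$ copies of $\delta_0$. They have $S<0$, and $rr'(S(q')-S(q))=-Kd-2>0$.

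If $j\ge i+2$, add $K-2$ copies of $z=[r+1,i+1]$. We have $\varphi(z,q)=0$ and $\varphi(q',z)=(2-d)/(r'(r+1))>0$, so $S(z)<0$. Moreover,
$$
rr'\big(S(q')-S(q)\big)=2(1-d)+(K-2)(2-d)\frac r{r+1}=(2-d)\frac{Kr+2}{r+1}-2>0.\qquad∎
$$

A *chain* starts from a leaf $v_0$ with outcome $i_0=1$ and $r_0=1$. For $h\ge1$, the node $v_h$ has one action leading to $v_{h-1}$, one action with law $[r_h,i_h]$, and the additional actions of Lemma 8. If $r_h\ge1$ and $r_h-r_{h-1}<W_{r_{h-1}}(i_{h-1},i_h)$ for all $h$, then the chain is strict and $q(v_h)=[r_h,i_h]$. Also $y^*(v_h)=1$, since a policy can walk down to $v_0$.

*Completion of Theorem 3.* Let $(n_1,n_2)$ attain the maximum in (7). Let $i_h$ repeat the following cycle: $n_1$ ascents by one level, $n_2$ ascents by two levels, and one descent to $1$. Put
$$
r_h=r_{h-1}+W_{r_{h-1}}(i_{h-1},i_h)-2^{-h-2}.
$$
The weights in one period sum to at least $n_1+n_2-2/K$. This is at least $1/3$, because $\lambda>0$ forces $n_1+n_2\ge1$, and $n_1+n_2\ge2$ if $K=2$. The subtracted terms sum to at most $1/4$. Thus $r_h\ge1$ for all $h$, and $r_h\to\infty$. Since $W_r\to w_K$, it follows that $r_H/H\to\lambda$.

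Start at $v_H$ with probability $p$ and at a dead leaf otherwise. This tree has $y^*=p$, and its Borda policy survives with probability $p/r_H$. ∎

*Completion of Theorem 1.* For $K=2$ and $m\ge H+2$, use $H$ ascents by one level. Then $r_H$ can be arbitrarily close to $H+1$. For $m\ge2H+2$, use $H$ ascents by two levels. These have $W_r\ge2-4/(K+2)$, so $r_H$ can be arbitrarily close to $2H+1$ when $K$ is large. ∎

### 4.4 Discussion

**The implicit trade-off.** By (6), with two actions and three outcomes the Borda rule maximizes
$$
\frac{\theta}{1-\theta}=\frac{\Pr(\text{not dead})}{\Pr(\text{not healthy})}.
$$
At the margin, this ratio is also the number of additional deaths that the rule accepts per additional cure. So there is an exchange rate, and it changes with the prognosis. The coin-tossing tree exploits this by offering risk after good news and giving up cures after bad news.

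**Two sources of loss.** The square-root law needs chance moves between decisions. Without them, (6) shows that O-MCTS finds the available law of largest index, which has at least half the best survival probability. The chains need no such chance moves. They work because a third action or a fourth outcome allows the choices to run in a cycle.

**Other thresholds.** Survival is the only threshold with a multiplicative guarantee. For any $t\ge2$, O-MCTS prefers $\delta_1$ to $0.51\,\delta_0+0.49\,\delta_t$, and then never reaches outcome $t$.

**Hierarchies.** The hierarchical bandit OH-UCB of [1] first compares death rates, but it is not used as a tree policy there. Backward induction with an exact version of this first comparison has survival ratio $1$, since $y$ is linear. Our results measure what is lost by omitting it.

**Finite budgets.** All results concern the limit of the search in Section 2.3. The score gaps in our trees can be very small, and we make no claim about the budget needed to approach this limit.

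## 5 Conclusion

We have determined how much of the achievable survival probability O-MCTS retains in the worst case. It always keeps at least a fraction $1/(2H+1)$. On the three-level treatment scale with two actions, the guaranteed fraction is asymptotically $\sqrt{2\pi/H}$, and a fair coin-tossing game attains it. With any larger fixed number of actions or outcomes, it is asymptotically $1/(\lambda H)$. The Borda rule frees the designer from choosing a trade-off between cures and deaths, but the trade-offs it makes at different nodes can add up to almost certain death where random play would almost certainly heal.
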